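# Is dichotomization enough? Moment conditions for ordered dyadic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordered logit model for directed networks in which every cutoff has its own sender and receiver effects. Existing estimators remove these effects by dichotomizing the outcome, and we ask whether this uses all the restrictions of the model. For every network, number of categories and value of the covariates, we determine all moment conditions that are free of the fixed effects. They are generated by the familiar single-cutoff comparisons along cycles, together with a new family of determinants that combine several cutoffs. Dichotomization is enough if and only if every subnetwork on which the covariate index is additive satisfies Laman's inequality from planar rigidity theory. This condition fails in standard homophily designs. In samples of many networks with such a design, the new moments strictly lower the optimal GMM variance for a generic distribution of the fixed effects.

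## 1 Introduction

Relationships in a network are often recorded on an ordered scale, and agents differ in how they use that scale. Muris, Pakel and Zhang (2025; MPZ below) allow for this with an ordered logit model that has separate sender and receiver effects at each cutoff. They estimate the slope by reducing the outcome to a binary indicator and comparing two patterns within a tetrad. They also show that such a comparison removes the effects only when all four dyads are cut at the same point.

Since no fixed effect is shared between cutoffs, one might expect every restriction that is free of fixed effects to be built from single-cutoff restrictions. This paper determines exactly when that is true.

Our first contribution is a complete description of the valid moment functions. Two families generate them. Cycle moments extend the tetrad comparison to longer cycles. Determinant moments use two cutoffs on each dyad, and state that a statistic with values in $\{-1,0,1\}$ is symmetrically distributed. The description needs no genericity assumption, which matters because network covariates are usually discrete or highly structured.

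Our second contribution is a necessary and sufficient condition for the cycle moments to be enough. They are enough on a single tetrad, where the $M$ restrictions of MPZ are the only ones. They first fail on a block of three senders and four receivers. Such a failure occurs in every network of the MPZ simulation design.

Third, we show that the determinant moments improve efficiency in samples of many networks. We also treat the two restricted specifications of MPZ, which behave differently from each other.

Several strands of work are related. Dichotomization comes from panel data (Baetschmann et al., 2015; Muris, 2017), and tetrad comparisons from binary network models (Charbonneau, 2017; Graham, 2017; Jochmans, 2018). Our notion of a valid moment is that of functional differencing (Bonhomme, 2012). The closest result is Proposition 5 of Bonhomme and Dano (2024), which describes all valid moments for *binary* logit networks; see also Dano et al. (2025) and Bonhomme et al. (2026). It rests on a sufficient statistic for the fixed effects, and the ordered model has no nontrivial one (Lemma 2). Honoré et al. (2025) count moments in ordered panels with a scalar effect. Chen and Wu (2026) obtain moments as determinants of singular matrices of expectations in a binary model with nontransferable utility, and Theorem 1 uses the same device. The highest-degree part of our two-cutoff determinants is the tree polynomial of Martin (2003), who connected it to Laman's inequality. Further algebraic precedents are credited in the appendix.

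Section 2 sets out the model and Section 3 describes its moments. Section 4 concerns estimation, and Section 5 the restricted specifications. Proofs are collected in Appendix A.

## 2 Model

Let $E$ be a finite set of observed directed dyads $e=(i,j)$, with outcomes $Y_e\in\{0,\dots,M\}$, $M\ge2$, and covariates $X_e$. We condition on the covariates throughout. Write $D_{e,m}=\mathbf 1\{Y_e\ge m\}$, and let $\Lambda$ be the logistic distribution function.

**Assumption 1.** Given the fixed effects $\theta=(\lambda_{im},\delta_{jm})$, the outcomes are independent across dyads and
$$P(Y_{ij}\ge m)=\Lambda(X_{ij}'\beta-\lambda_{im}-\delta_{jm}),\qquad m=1,\dots,M.$$
The vector $\theta$ ranges over the open set $\Theta$ on which $\lambda_{im}+\delta_{jm}$ is strictly increasing in $m$ for all $(i,j)\in E$.

For a given $\beta$, the space of **valid moment functions** is
$$\mathcal K=\{\phi:\{0,\dots,M\}^E\to\mathbb R\ :\ \mathbb E_\theta\,\phi(Y)=0\text{ for all }\theta\in\Theta\}.$$

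We regard $E$ as the edge set of a bipartite graph $G$, in which each node has one sender vertex and one receiver vertex. For $A\subseteq E$, let $V(A)$ be the set of vertices that $A$ touches.

We also use the **cutoff graph** $H$, which has one vertex for each coordinate of $\theta$. Its edges, called *arcs*, are the pairs $a=(e,m)$. For $e=(i,j)$, this arc joins the vertex $s(a)$ of $\lambda_{im}$ to the vertex $r(a)$ of $\delta_{jm}$, and has offset $x_a=X_e'\beta$. Thus $H$ consists of $M$ disjoint copies of $G$, and
$$p_a:=\mathbb E_\theta D_a=\Lambda(x_a-\theta_{s(a)}-\theta_{r(a)}).\tag{1}$$

We need three notions for a set $S$ of arcs.

- $S$ is **admissible** if it contains at most one arc of each dyad.
- Its **rank**, $\operatorname{rk}S$, is the number of vertices it touches minus its number of connected components.
- $S$ is **balanced** if some real vector $\theta^0$, not necessarily in $\Theta$, satisfies $x_a=\theta^0_{s(a)}+\theta^0_{r(a)}$ for all $a\in S$.

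Likewise, a set of dyads is balanced if, on that set, $X_{ij}'\beta$ is the sum of a sender term and a receiver term.

## 3 Moment conditions

### 3.1 Cycle moments

Split a cycle $C$ of $H$ into its two alternating halves $C^+$ and $C^-$, and put $x(C)=\sum_{C^+}x_a-\sum_{C^-}x_a$. A set of arcs is balanced exactly when $x(C)=0$ for all its cycles. For an admissible cycle, define
$$\psi_C=\prod_{C^+}D_a\prod_{C^-}(1-D_a)-e^{x(C)}\prod_{C^+}(1-D_a)\prod_{C^-}D_a.\tag{2}$$
Each vertex of $C$ meets one arc of each half, so (1) gives $\mathbb E_\theta\psi_C=0$. By independence, $\psi_C\,g$ is also valid for any function $g$ of the outcomes of dyads not used by $C$.

Let $\mathcal C\subseteq\mathcal K$ be the span of all these products. This is a generous definition of what dichotomization provides. It contains the tetrad scores of MPZ, and it allows long cycles and weights that depend on the full ordered outcomes elsewhere in the network.

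### 3.2 Determinant moments

A **doubling** of a nonempty set $A\subseteq E$ is a set $Q$ consisting of two distinct arcs $a_e,b_e$ of each dyad $e\in A$. Suppose that $\operatorname{rk}Q=|A|$, and choose a root vertex in each component of $Q$. With $\mathbf 1_v$ the unit vector of vertex $v$, put
$$U_a=(1-D_a)\mathbf 1_{s(a)}+D_a\mathbf 1_{r(a)}.$$
Let $T_Q$ be the matrix with rows $U_{a_e}-U_{b_e}$, $e\in A$, restricted to the columns of the non-root vertices of $Q$. It is square, and we set
$$Z_Q=\det T_Q.$$

**Theorem 1 (Validity).** *Under Assumption 1, let $Q$ be a balanced doubling of $A$ with $\operatorname{rk}Q=|A|$. Then $Z_Q\in\{-1,0,1\}$, and*
$$P_\theta(Z_Q=1)=P_\theta(Z_Q=-1)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* See Appendix A.1. ∎

For example, take the twelve dyads from three senders to four receivers, and double each at cutoffs 1 and 2. The doubling has two components of seven vertices, so its rank is twelve. Theorem 1 applies whenever the block is balanced.

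### 3.3 Completeness

Our main result is that there are no other restrictions.

**Theorem 2 (Completeness).** *Under Assumption 1, $\mathcal K$ is spanned by $\mathcal C$ and the products $Z_Q\,g$, where $Q$ is a balanced doubling of a set $A$ with $\operatorname{rk}Q=|A|$, and $g$ is a function of the outcomes outside $A$.*

*Proof.* See Appendix A.2. ∎

The next result says when the second family is needed.

**Theorem 3 (Dichotomization).** *Under Assumption 1, the following are equivalent.*

1. *$\mathcal K=\mathcal C$.*
2. *Every balanced doubling $Q$ of a set $A$ has $\operatorname{rk}Q>|A|$.*
3. *Every nonempty balanced set $A\subseteq E$ satisfies $|A|\le 2|V(A)|-3$.*

*Proof.* See Appendix A.3. ∎

Condition 3 does not depend on $M$. Its inequality is the one that characterizes generic planar bar frameworks with no redundant bar (Laman, 1970).

A violating set with $n_s$ senders and $n_r$ receivers needs $n_sn_r\ge2(n_s+n_r)-2$, that is, $(n_s-2)(n_r-2)\ge2$. The smallest violating sets are therefore the $3\times4$ block and its transpose. When all dyads among $N$ nodes are observed, Theorem 3 has the following consequences.

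- **Small networks.** If $N\le4$, dichotomization is always enough. All degrees are at most three, so a violating set would have at most four vertices.
- **No covariate effect.** If $N\ge5$ and $\beta=0$, it is not enough, because $N(N-1)\ge4N-2$.
- **Discrete traits.** If $N\ge7$, $X_{ij}$ is a function of node traits $(W_i,W_j)$, and three nodes have the same traits, it is not enough at any $\beta$. Use those three nodes as the senders of a block. This covers the MPZ design $X_{ij}=(W_i-W_j)^2$ with binary $W_i$.
- **Continuous traits.** The same conclusion holds for $X_{ij}=|W_i-W_j|$ with real $W_i$ and $N\ge7$. Use the three nodes with the smallest traits as senders.

We can also count the restrictions. Let $f_M(G)$ be the number of ordered $M$-tuples of pairwise disjoint forests in $E$, with empty forests allowed.

**Theorem 4 (Number of moments).** *Under Assumption 1,*
$$\dim\mathcal C\le(M+1)^{|E|}-f_M(G)\le\dim\mathcal K.$$
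*In particular, both are equalities under the conditions of Theorem 3.*

*Proof.* See Appendix A.3. ∎

For a single tetrad, $f_M(G)=(M+1)^4-M$. Its valid moments are thus exactly the linear combinations of the $M$ moments behind Theorem 1 of MPZ.

## 4 Estimation

If $X$ itself is additive on a block, the determinant moments of that block hold for every $\beta$. They do not identify $\beta$, but they can reduce the noise in moments that do.

Let $\beta$ be scalar. Suppose we observe many independent networks, such as classrooms, with the same $E$ and $X$. Each draws $\theta$ from an unknown distribution $\pi$ on $\Theta$. Let $P$ be the resulting probability function of $Y$ and $\dot P$ its derivative in $\beta$, both at the true value. Write $\langle P,\phi\rangle=\sum_yP(y)\phi(y)$. For a space $\mathcal L$ of moments, put
$$J(\mathcal L)=\max_{\phi\in\mathcal L}\big\{2\langle\dot P,\phi\rangle-\langle P,\phi^2\rangle\big\}.\tag{3}$$

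Under the usual regularity conditions, $1/J(\mathcal L)$ is the asymptotic variance of optimally weighted GMM with moments that span $\mathcal L$ at the true value. In particular, $1/J(\mathcal C)$ is a lower bound for the variance of the two MPZ estimators in this sampling scheme, and of any reweighting of their scores.

**Assumption 2.** $E$ contains a complete $3\times4$ block $A$ on which $X_{ij}$ is the sum of a sender term and a receiver term. It also contains a tetrad $\sigma$, with two other senders and two other receivers, for which $r_\sigma=X_{i_1j_1}-X_{i_1j_2}-X_{i_2j_1}+X_{i_2j_2}\neq0$.

The MPZ design satisfies this when $N\ge11$ and each value of $W_i$ occurs at least twice. Let $\mathcal C^+$ be spanned by $\mathcal C$ and the products $Z_Q\,g(Y_\sigma)$, where $Q$ is a doubling of $A$ of rank twelve.

**Theorem 5 (Efficiency gain).** *Under Assumptions 1 and 2, for every true value of $\beta$,*
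$$J(\mathcal C^+)>J(\mathcal C)$$
*for a set of distributions $\pi$ that is open and dense in total variation.*

*Proof.* See Appendix A.4. ∎

The theorem shows that the gain is strict but does not measure it. We make no claim about first-order gains in a single growing network.

## 5 Alternative fixed effects specifications

Theorems 1 and 2, and the equivalence of conditions 1 and 2 in Theorem 3, use only independence, representation (1) on a bipartite multigraph $H$, and openness of $\Theta$. They therefore apply to the two restricted models of MPZ. In these models an admissible cycle may mix cutoffs.

### 5.1 Common thresholds

Let the thresholds be $\lambda_m-\alpha_i-\gamma_j$, where $\lambda_1<\dots<\lambda_M$ are common parameters on which moments may depend. Each dyad now gives $M$ parallel arcs, with offsets $X_e'\beta-\lambda_m$. Two such arcs are never jointly balanced, so no doubling is balanced.

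**Corollary 1.** *With common thresholds, $\mathcal K=\mathcal C$ for every network and all covariate values.*

On a tetrad, the $M^4$ restrictions in Theorem 3 of MPZ therefore span all valid moments.

### 5.2 Category-specific sender effects only

Let the thresholds be $\lambda_{im}-\gamma_j$. Condition 2 is the criterion for every $M$, and for $M=2$ it reduces to a count. The only doubling of $A$ is then $A\times\{1,2\}$, which is balanced exactly when $A$ is. If $A$ is connected, with $n_s$ senders and $n_r$ receivers, its rank is $2n_s+n_r-1$. Rank and size add over components, which gives the following result.

**Corollary 2.** *In this model with $M=2$, $\mathcal K=\mathcal C$ if and only if every nonempty balanced set $A$ satisfies $|A|\le2n_s(A)+n_r(A)-2$.*

The first failure has two senders and three receivers, and it can be checked by hand. On a balanced block we can write $P(Y_{ij}\ge m)=u_{im}/(u_{im}+v_j)$. Then
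$$\frac{P(Y_{ij}=0)}{P(Y_{ij}=1)}=\frac{u_{i2}+v_j}{u_{i1}-u_{i2}}$$
is affine in $v_j$. Consider the $3\times3$ matrix of probabilities that receiver $j$ gets the pair of ratings $(1,1)$, $(0,1)$ or $(1,0)$. After each row is divided by its first entry, all columns are affine in $v_j$, so the matrix is singular. Hence, given that the three receivers get these three pairs in some order, even and odd orders are equally likely, whatever the fixed effects.

## Appendix A Proofs

The functions $1,D_{e,1},\dots,D_{e,M}$ form a basis for the functions of $Y_e$. Every function of $Y$ therefore has a unique expansion
$$\phi=\sum_{S\text{ admissible}}c_SD_S,\qquad D_S=\prod_{a\in S}D_a,$$
and $\mathbb E_\theta\phi=\sum_Sc_S\prod_{a\in S}p_a$. The *degree* of $\phi$ is the largest $|S|$ with $c_S\ne0$.

To each arc we attach the linear form $\ell_a(z)=z_{r(a)}-z_{s(a)}$. The forms of a set of arcs span a space whose dimension is the rank of the set.

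We record the leading terms of the two families. All remaining terms have lower degree.

- **(L1)** If $x(C)\ne0$, the leading part of $\psi_C$ is $\pm(1-e^{x(C)})D_C$.
- **(L2)** If $x(C)=0$, it is $\pm\big(\sum_{a\in C^+}D_{C\setminus a}-\sum_{a\in C^-}D_{C\setminus a}\big)$.
- **(L3)** The part of $Z_Q$ of degree $|A|$ is $\det[D_{a_e}\ell_{a_e}-D_{b_e}\ell_{b_e}]_{e\in A}$. Here a form is represented by its coefficients at the non-root vertices, which are coordinates on the span of the forms of $Q$.

### A.1 Validity

**Proof of Theorem 1.** Each row of $T_Q$ has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. Such a matrix is totally unimodular, so $Z_Q\in\{-1,0,1\}$. The rows are independent, so $\mathbb E_\theta Z_Q=\det\mathbb E_\theta T_Q$. It remains to find a null vector of $\mathbb E_\theta T_Q$.

By balance, $p_a=\Lambda(\nu_{s(a)}+\nu_{r(a)})$ on $Q$, where $\nu=\theta^0-\theta$. Put $\zeta_v=e^{\nu_v}$ at sender vertices and $\zeta_v=-e^{-\nu_v}$ at receiver vertices. Then
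$$(1-p_a)\zeta_{s(a)}+p_a\zeta_{r(a)}=0\qquad(a\in Q).$$
Let $o(v)$ be the root of the component of $v$, and put $\xi_v=1-\zeta_v/\zeta_{o(v)}$. The vector $\xi$ vanishes at the roots and satisfies $(\mathbb E_\theta U_a)'\xi=1$ for all $a\in Q$. Its restriction to the non-root vertices is therefore a nonzero null vector of $\mathbb E_\theta T_Q$. ∎

### A.2 Completeness

We begin with a lemma on reciprocals of linear forms. Special cases follow from the circuit relations of Proudfoot and Speyer (2006) and Ardila and Boocher (2016), and, for blocks of size two, from Li (2018) and Conca et al. (2018). The iteration in the proof is a form of value iteration for mean payoff games; see Akian et al. (2012). The proof uses none of these results.

Let $B_e$, $e\in E$, be disjoint nonempty finite sets. Attach a nonzero real linear form $\ell_a$ and a variable $t_a$ to each of their elements. A *transversal* $c$ picks one $c(e)\in B_e$ for each $e$, and has monomial $t^c=\prod_et_{c(e)}$. A *relation* is a linear combination of these monomials that vanishes identically when $t_a=1/\ell_a$.

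**Lemma 1.** *The relations are spanned by the polynomials*
$$\det\big[t_{a_e}\ell_{a_e}-t_{b_e}\ell_{b_e}\big]_{e\in A}\ \prod_{e\notin A}t_{c(e)}.\tag{4}$$
*Here $A\neq\emptyset$, the elements $a_e\ne b_e$ lie in $B_e$, the $2|A|$ forms span a space $W$ of dimension $|A|$, and the determinant is taken in a basis of $W$.*

**Proof.** At $t_a=1/\ell_a(z)$, every row in (4) lies in the proper subspace of forms in $W$ that vanish at $z$. So (4) is a relation.

Give the elements weights $\omega_a$ that are distinct powers of two, with maximum $\bar\omega$. Distinct transversals then have distinct total weights $\omega(c)$. Let $c$ be the heaviest transversal in a nonzero relation. It suffices to find a polynomial (4) whose heaviest monomial is $t^c$, since we can then subtract a multiple of it and repeat.

*Step 1: an iteration.* For $b\in B_e\setminus\{c(e)\}$, put $d_b=\omega_{c(e)}-\omega_b$. For an integer vector $u=(u_e)$ and an integer $k$, put
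$$W_k=\operatorname{span}\{\ell_{c(f)}:u_f\ge k\}.$$
Start from $u=0$. As long as some $e$ and $b\in B_e\setminus\{c(e)\}$ satisfy $\ell_b\in W_{u_e+1-d_b}$, raise that $u_e$ by one. The spaces $W_k$ only grow. So at every stage,
$$u_e>0\quad\Longrightarrow\quad\ell_{b_e}\in W_{u_e-d_{b_e}}\ \text{ for some }b_e\in B_e\setminus\{c(e)\}.\tag{5}$$

*Step 2: the iteration never stops.* Suppose it stops. For $-\bar\omega\le k\le\max_eu_e$, choose a vector $z_k$ such that $\ell_a(z_k)=0$ exactly when $\ell_a\in W_{k+1}$. A generic vector annihilated by $W_{k+1}$ has this property. Put $z(\tau)=\sum_k\tau^kz_k$.

As $\tau\to0$, $\ell_a(z(\tau))$ has exact order $\tau^{v_a}$, where $v_a$ is the least $k\ge-\bar\omega$ with $\ell_a\notin W_{k+1}$. By definition $v_{c(e)}\ge u_e$. Because the iteration has stopped, $v_b\le u_e-d_b$ for every other $b\in B_e$. Hence every other transversal $c'$ in the relation satisfies
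$$\sum_e\big(v_{c(e)}-v_{c'(e)}\big)\ge\omega(c)-\omega(c')>0.$$
Along $z(\tau)$, the monomial $t^c$ thus dominates all the others. This contradicts the vanishing of the relation.

*Step 3: the determinant.* Run the iteration until $\max_eu_e>|E|\bar\omega$. Among $0$ and the values $u_e$, two consecutive values $k<k'$ then differ by more than $\bar\omega$. Let $A'=\{e:u_e\ge k'\}$. For $e\in A'$, (5) applies and $u_e-d_{b_e}>k$. So the space in (5) is spanned by forms $\ell_{c(f)}$ with $f\in A'$.

Select a basis $\{\ell_{c(f)}:f\in A\}$ from the forms indexed by $A'$, greedily in decreasing order of $u_f$. For $e\in A$ we obtain
$$\ell_{b_e}=\sum_{f\in A}\Gamma_{ef}\ell_{c(f)},\qquad\text{where }\Gamma_{ef}\neq0\text{ implies }d_{b_e}\ge u_e-u_f.$$
With $a_e=c(e)$, the determinant in (4) equals
$$\sum_{I\subseteq A}(-1)^{|I|}\det\Gamma_{II}\prod_{e\in I}t_{b_e}\prod_{e\in A\setminus I}t_{c(e)}.$$
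If $I\ne\emptyset$ and $\det\Gamma_{II}\ne0$, some permutation $\rho$ of $I$ has $\Gamma_{e\rho(e)}\neq0$ for all $e\in I$. Summing the inequalities gives $\sum_{e\in I}d_{b_e}\ge0$. This sum is nonzero by the choice of weights, so it is positive. The term $I=\emptyset$, whose coefficient is one, is therefore the heaviest. ∎

**Proof of Theorem 2.** Let $\mathcal G$ be the span in the statement. Theorem 1 gives $\mathcal G\subseteq\mathcal K$.

Let $\phi=\sum c_SD_S\in\mathcal K$ have degree $d\ge1$, and fix $S_0$ with $|S_0|=d$ and $c_{S_0}\ne0$. We subtract an element of $\mathcal G$ of degree $d$ so as to reduce the number of terms of degree $d$. Repeating this leaves a valid constant, which must be zero.

*Step 1: unbalanced terms.* If $S_0$ is unbalanced, it contains a cycle $C$ with $x(C)\neq0$. By (L1), subtracting a multiple of $\psi_CD_{S_0\setminus C}$ replaces the term $D_{S_0}$ by terms of lower degree.

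*Step 2: a relation among balanced terms.* Otherwise, choose $\theta^0$ such that $\eta_a:=x_a-\theta^0_{s(a)}-\theta^0_{r(a)}$ vanishes on $S_0$. The set $F=\{a:\eta_a=0\}$ is balanced and contains $S_0$.

The mean $\mathbb E_\theta\phi$ is a rational function of the variables $e^{-\theta_v}$. It vanishes on an open set, so it vanishes identically. Change the sign of these variables at all sender vertices. Then put $\theta_v=\theta^0_v+\tau z_v$ at senders and $\theta_v=\theta^0_v-\tau z_v$ at receivers. This gives
$$\sum_Sc_S\prod_{a\in S}\frac1{1-\exp(-\eta_a-\tau\ell_a(z))}=0.$$
As $\tau\to0$, a factor is asymptotic to $1/(\tau\ell_a(z))$ if $a\in F$, and is bounded otherwise. Multiplying by $\tau^d$ and taking the limit yields
$$\sum_{S\subseteq F,\ |S|=d}c_S\prod_{a\in S}\frac1{\ell_a}=0.\tag{6}$$
Let $\phi_F=\sum_{S\subseteq F,|S|=d}c_SD_S$. It remains to show that $\phi_F$ is the leading part of an element of $\mathcal G$.

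*Step 3: applying Lemma 1.* Let $B_e$ consist of the arcs of $e$ in $F$ and an extra element $0_e$. Give every $0_e$ the form $z_0$, a new coordinate. Complete each $S$ in (6) to a transversal by adding extra elements. Each needs exactly $|E|-d$ of them, so (6) becomes a relation.

Expand this relation by Lemma 1, and then set $t_{0_e}=1$ and $t_a=D_a$. This writes $\phi_F$ as a combination of determinants on sets $A$, each multiplied by a monomial in the other dyads. There are two cases.

If no extra element occurs in the determinant, its arcs form a doubling $Q\subseteq F$ with $\operatorname{rk}Q=|A|$. By (L3), the determinant is a multiple of the degree-$|A|$ part of $Z_Q$.

If an extra element occurs, the forms of the genuine arcs span a space of dimension $|A|-1$. Write each row as
$$(t_{a_e}\ell_{a_e}-z_0)-(t_{b_e}\ell_{b_e}-z_0).$$
The bracket of an extra element is zero. By multilinearity, the determinant is a signed sum of determinants $\det[D_a\ell_a-z_0]_{a\in S}$, where $S\subseteq F$ has one arc of each dyad in $A$.

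Expanding such a determinant along the $z_0$ column gives $\sum_{a\in S}\kappa_aD_{S\setminus a}$, where the cofactors satisfy $\sum_a\kappa_a\ell_a=0$. If $\kappa\ne0$, then $\operatorname{rk}S=|S|-1$. In that case $S$ contains a unique cycle $C$, and $\kappa$ is proportional to the vector that is $1$ on $C^+$, $-1$ on $C^-$ and $0$ elsewhere. The cycle is balanced because $C\subseteq F$. By (L2), the sum is a multiple of the leading part of $\psi_CD_{S\setminus C}$.

Thus $\phi_F$ is a combination of leading parts of elements of $\mathcal G$. These parts are homogeneous, so we may keep only those of degree $d$. The same combination of the corresponding elements of $\mathcal G$ has leading part $\phi_F$. ∎

### A.3 Dichotomization and the number of moments

**Proof of Theorem 3.** Theorem 2 shows that condition 2 implies condition 1.

*Condition 1 implies condition 2.* Suppose some balanced doubling $Q$ of a set $A$ has $\operatorname{rk}Q\le|A|$, and take $|A|$ minimal. The restriction of $Q$ to any nonempty proper subset $A'$ has rank at least $|A'|+1$. Since also $\operatorname{rk}Q\ge1$, it follows that $\operatorname{rk}Q=|A|$.

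Rado's (1942) theorem states that a finite family of sets of vectors has linearly independent representatives if, for each $k$, any $k$ of the sets together span at least $k$ dimensions. So we can pick arcs $c(e)\in\{a_e,b_e\}$, $e\in A$, with independent forms. By (L3), the monomial $\prod_{e\in A}D_{c(e)}$ has a nonzero coefficient in $Z_Q$.

Choose $\theta^0$ such that $\eta_a=x_a-\theta^0_{s(a)}-\theta^0_{r(a)}$ vanishes on $Q$. For each $e\notin A$ that has an arc with $\eta_a=0$, call one such arc $c(e)$. Define a nonzero linear functional $\mu_e$ on the functions of $Y_e$ as follows.

- If $c(e)$ is defined, $\mu_e$ returns the coefficient of $D_{c(e)}$.
- Otherwise, $\mu_e(1)=1$ and $\mu_e(D_a)=1/(1-e^{-\eta_a})$.

In both cases, every arc $a$ of $e$ satisfies
$$\mu_e(D_a)=-e^{\eta_a}\mu_e(1-D_a).$$
Every cycle has $|C^+|=|C^-|$ and $\sum_{C^+}\eta_a-\sum_{C^-}\eta_a=x(C)$. By (2), the product functional $\mu=\bigotimes_e\mu_e$ therefore annihilates every $\psi_C\,g$, and hence all of $\mathcal C$.

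Now take $g=\prod_{e\notin A}g_e(Y_e)$ with each $\mu_e(g_e)\ne0$. Then $\mu(Z_Q\,g)\ne0$, so $Z_Q\,g\in\mathcal K\setminus\mathcal C$.

*Conditions 2 and 3 are equivalent.* Suppose a nonempty balanced $A$ has $|A|\ge2|V(A)|-2$. Its doubling at cutoffs 1 and 2 is balanced and has rank at most $2(|V(A)|-1)\le|A|$.

Conversely, suppose a balanced doubling has $\operatorname{rk}Q\le|A|=|Q|/2$. Then some component of $Q$, with $v$ vertices, has at least $2(v-1)$ arcs. This component lies in one copy of $G$, so its dyads form a balanced set that violates condition 3. ∎

**Proof of Theorem 4.** Treat the offsets $x=(X_e'\beta)_{e\in E}$ as a free vector, and suppose first that no cycle is balanced. By (L1), every function is congruent modulo $\mathcal C$ to a combination of monomials $D_S$ with $S$ an admissible forest. There are $f_M(G)$ such forests.

No nonzero combination of these monomials is valid. Indeed, forests are balanced, so a valid combination would give a nontrivial identity (6). But $F$ is now a forest, so its forms are independent and no such identity exists. Hence $\mathcal C=\mathcal K$, with dimension $(M+1)^{|E|}-f_M(G)$.

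Offsets with no balanced cycle are dense. The space $\mathcal C$ is spanned by vectors that are continuous in $x$. So is the annihilator of $\mathcal K$, which is spanned by the probability functions $P_\theta$. The dimension of such a span is lower semicontinuous, which gives both inequalities at every $x$. ∎

### A.4 Efficiency

**Lemma 2.** *Under Assumption 1, the likelihood functions $\theta\mapsto P_\theta(y)$ of distinct outcomes $y$ are not proportional. Moreover, let $P$ range over the finite mixtures of the $P_\theta$, with $\theta$ in a given nonempty open subset of $\Theta$. Then the functions $y\mapsto1/P(y)$ span all functions of $y$.*

**Proof.** Write $o_{e,m}=p_{e,m}/(1-p_{e,m})$, which is a monomial in the variables $e^{-\theta_v}$. The probability of $Y_e=y_e$ has denominator
$$\prod_{m\in\{y_e,y_e+1\}\cap\{1,\dots,M\}}(1+o_{e,m}).$$
Its numerator is $1$, $o_{e,y_e}-o_{e,y_e+1}$ or $o_{e,M}$. The polynomials $1+o_a$ are distinct and irreducible, and none divides a numerator. Since $M\ge2$, the reduced denominator of $P_\theta(y)$ determines $y$. This proves the first claim.

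Let $\mathcal S$ be the linear span of the $P_\theta$ with $\theta$ in the open subset. The evaluation maps $P\mapsto P(y)$ are pairwise non-proportional nonzero linear forms on $\mathcal S$. Their reciprocals have distinct poles, so they are linearly independent on any nonempty open subset of $\mathcal S$. The positive multiples of finite mixtures contain such a subset. Hence no nonzero vector is orthogonal to all the functions $1/P$. ∎

**Proof of Theorem 5.** Both values of $J$ are rational functions of $(P,\dot P)$, continuous where $P>0$. The pair $(P,\dot P)$ is linear in $\pi$ and continuous in total variation. So the set of $\pi$ with a strict gain is open.

Suppose this set contains some $\pi^*$, and let $\pi$ be arbitrary. Along $(1-t)\pi+t\pi^*$, the gain is a nonnegative rational function of $t$ that is positive at $t=1$. It has finitely many zeros, so the set is dense. It thus suffices to construct one $\pi^*$.

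*Step 1: a limiting distribution.* We use three types of network, $k=1,2,3$, and put $(l_k,u_k)=(0,1),(1,2),(0,2)$ respectively. For a large number $R$, type $k$ has the following fixed effects.

- The senders and receivers of $A$ have effects drawn from a finitely supported distribution that does not depend on $R$. Each of these effects is strictly increasing in $m$.
- The senders of $\sigma$ have $\lambda_{im}=R^2+c_{km}$, and its receivers have $\delta_{jm}=-R^2$. Here $c_{km}=O(R)$ is strictly increasing in $m$. It tends to $-\infty$ for $m\le l_k$, to $0$ for $l_k<m\le u_k$, and to $+\infty$ for $m>u_k$.
- All other effects at cutoff $m$ equal $R^3+m$.

These vectors lie in $\Theta$. As $R\to\infty$, the outcomes outside $A\cup\sigma$ become constants that do not depend on the type. The law of the remaining outcomes tends to
$$P_\infty(y_A,y_\sigma)=\sum_{k=1}^3P_k(y_A)L_k(y_\sigma).$$
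Here $P_k$ is the law of $Y_A$ in type $k$, multiplied by the probability of that type. The law $L_k$ is a binary logit on $\{l_k,u_k\}^4$ with zero fixed effects. The derivatives in $\beta$ converge as well.

Both values of $J$ converge to their values at $P_\infty$. Fixing $\phi$ in (3) gives the lower bound. For the upper bound, the location score of an ordered logit lies in $[-1,1]$, so $|\dot P|\le KP$ with $K=\sum_e|X_e|$. An outcome outside the support of $P_\infty$ therefore contributes at most $\dot P(y)^2/P(y)\le K^2P(y)\to0$ to (3). On the support, the maximum is continuous. So it suffices to obtain a strict gain at $P_\infty$.

*Step 2: computing $J$ at the limit.* Let $\mathcal C_A$ and $\mathcal K_A$ be the spaces of moments for the network $A$ alone. They do not depend on $\beta$, and $\mathcal C_A\subsetneq\mathcal K_A$ by Theorem 3. Proper subsets of $A$ satisfy condition 3, so by Theorems 2 and 3, $\mathcal K_A$ is spanned by $\mathcal C_A$ and the $Z_Q$ that define $\mathcal C^+$. Let $(\mathcal L,\mathcal L_A)$ stand for either $(\mathcal C,\mathcal C_A)$ or $(\mathcal C^+,\mathcal K_A)$.

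Let $\psi_k$ be the binary tetrad moment (2) on $\{l_k,u_k\}^4$, extended by zero. It is nonzero at two outcomes, and these occur only in type $k$. On the support of $P_\infty$, the cycle moments of $\sigma$ equal $\psi_1+\psi_3$ at cutoff 1, $\psi_2+\psi_3$ at cutoff 2, and zero at higher cutoffs.

The moment of a cycle that leaves $A\cup\sigma$ vanishes on this support. One of its two patterns is impossible, and the two patterns have proportional probabilities. The restrictions of elements of $\mathcal L$ to the support are therefore exactly the functions
$$g_1\psi_1+g_2\psi_2+(g_1+g_2)\psi_3+\kappa,$$
where $g_1,g_2$ are functions of $y_A$, and $\kappa(\cdot,y_\sigma)\in\mathcal L_A$ for each $y_\sigma$.

Put $\kappa_k(y_A)=\langle L_k,\kappa(y_A,\cdot)\psi_k\rangle/\langle L_k,\psi_k^2\rangle$, which lies in $\mathcal L_A$. The residual $\kappa-\sum_k\kappa_k\psi_k$ is orthogonal under $P_\infty$ to every function $g(y_A)\psi_k$. It has mean zero for every $\beta$, so it does not affect the linear term of (3). Dropping it cannot lower the objective. We may thus maximize over
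$$\phi=\sum_kg_k\psi_k\qquad\text{subject to}\qquad h:=g_1+g_2-g_3\in\mathcal L_A.$$

The constants $\gamma=\langle\dot L_k,\psi_k\rangle$ and $v=\langle L_k,\psi_k^2\rangle$ do not depend on $k$, and $\gamma\ne0$ because $r_\sigma\neq0$. Rescaling the $g_k$ by $\gamma/v$ turns the objective into
$$\frac{\gamma^2}v\Big(1-\sum_k\langle P_k,(g_k-1)^2\rangle\Big).$$
Minimizing the sum pointwise for a given $h$ yields
$$J(\mathcal L)=\frac{\gamma^2}v\Big(1-\min_{h\in\mathcal L_A}\langle w,(h-1)^2\rangle\Big),\qquad w=\Big(\frac1{P_1}+\frac1{P_2}+\frac1{P_3}\Big)^{-1}.$$
Since $w>0$, the gain is strict as soon as the unique minimizer over $\mathcal K_A$ lies outside $\mathcal C_A$.

*Step 3: choosing the types.* Fix a mixture $\bar P$ on $A$ of the kind allowed in Step 1. Let $\Pi$ be the orthogonal projection onto $\mathcal K_A$ in $L^2(\bar P)$. By Lemma 2, the functions $\bar P/P$ span all functions of $y_A$ as $P$ ranges over such mixtures. So some $P$ satisfies $\Pi(\bar P/P)\notin\mathcal C_A$.

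Take $(P_1,P_2,P_3)$ proportional to $(2P,2P,\varepsilon\bar P)$. Then $w$ is proportional to $\bar P/(1+\varepsilon\bar P/P)$. The minimizer $h_\varepsilon$ over $\mathcal K_A$ solves $\langle w,h_\varepsilon\kappa\rangle=\langle w,\kappa\rangle$ for all $\kappa\in\mathcal K_A$. Since $\langle\bar P,\kappa\rangle=0$ for these $\kappa$,
$$h_\varepsilon=-\varepsilon\,\Pi(\bar P/P)+O(\varepsilon^2).$$
Hence $h_\varepsilon\notin\mathcal C_A$ for small $\varepsilon>0$. Fixing such an $\varepsilon$ and then taking $R$ large gives $\pi^*$. ∎

## References

Akian, M., Gaubert, S., & Guterman, A. (2012). Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation*, 22.

Ardila, F., & Boocher, A. (2016). The closure of a linear space in a product of lines. *Journal of Algebraic Combinatorics*, 43.

Baetschmann, G., Staub, K., & Winkelmann, R. (2015). Consistent estimation of the fixed effects ordered logit model. *Journal of the Royal Statistical Society A*, 178.

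Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80.

Bonhomme, S., & Dano, K. (2024). Functional differencing in networks. arXiv:2307.11484.

Bonhomme, S., Jochmans, K., & Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Charbonneau, K. (2017). Multiple fixed effects in binary response panel data models. *Econometrics Journal*, 20.

Chen, H., & Wu, Z. (2026). Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545.

Conca, A., De Negri, E., & Gorla, E. (2018). Cartwright–Sturmfels ideals associated to graphs and linear spaces. *Journal of Combinatorial Algebra*, 2.

Dano, K., Honoré, B., & Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Graham, B. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica*, 85.

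Honoré, B., Muris, C., & Weidner, M. (2025). Dynamic ordered panel logit models. arXiv:2107.03253.

Jochmans, K. (2018). Semiparametric analysis of network formation. *Journal of Business & Economic Statistics*, 36.

Laman, G. (1970). On graphs and rigidity of plane skeletal structures. *Journal of Engineering Mathematics*, 4.

Li, B. (2018). Images of rational maps of projective spaces. *International Mathematics Research Notices*.

Martin, J. (2003). Geometry of graph varieties. *Transactions of the American Mathematical Society*, 355.

Muris, C. (2017). Estimation in the fixed-effects ordered logit model. *Review of Economics and Statistics*, 99.

Muris, C., Pakel, C., & Zhang, Q. (2025). Dyadic data with ordered outcome variables. arXiv:2507.16689.

Proudfoot, N., & Speyer, D. (2006). A broken circuit ring. *Beiträge zur Algebra und Geometrie*, 47.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13.
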